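\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sssec}[1]{\vspace*{0.08in}\noindent\textbf{#1}}
\newcommand{\name}{BandDef}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FOM}{\mathrm{FOR}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Filtering Epistemic Bias Injection Without Separation:
A Sharp Condition for Matching the Bayes-Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker can tilt a retrieval-augmented language model by planting truthful but one-sided passages. Wu and Saxena remove them with a threshold on query similarity, chosen without labels from the stance scores of the passages. They prove that it is Bayes-optimal when the two classes are perfectly separated in similarity. We determine how much overlap such a guarantee can tolerate.

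Let $\kappa$ be the total variation distance between the two stance distributions. Let $\omega$ measure the overlap that remains at the most informative similarity values. Without labels, the Bayes error of similarity-based filtering can be guaranteed \emph{if and only if} $\omega\le\kappa/(4-2\kappa)$ or $\kappa\ge3-\sqrt5$. This holds even though the Bayes-optimal threshold is not identifiable. Our filter, \name, uses two thresholds and consults stance between them. It needs no parameters when $\omega\le\kappa/4$. With constant relative slack in that condition and a large enough sample, its excess error over the best threshold is $O(1/(n\kappa^3))$, with no smoothness or margin assumption. This rate is minimax optimal, whereas filters that act on similarity alone cannot beat $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Retrieval-augmented generation (RAG) lets a language model answer from documents that anyone may have written. In epistemic bias injection (EBI)~\cite{WS}, an attacker publishes accurate passages that all favor one side of a question. Fact-checking does not expose them. A defender can, however, compute two numbers for each passage: its similarity $x$ to the query and its polarization score $y$, which measures stance.

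\sssec{The existing guarantee}. The BiasDef filter of Wu and Saxena~\cite{WS} splits the passages at the similarity value where the stance distributions on the two sides differ most in Kullback--Leibler (KL) divergence. Their main theorem says that this split is Bayes-optimal if every adversarial passage outranks every benign one. They also state an $n^{-2/5}$ error rate for $n$ passages and an error bound under overlap.

\sssec{What remains open}. Separation often fails: on the primary dataset of~\cite{WS}, about one injected passage in ten does not outrank the benign ones. The stated overlap bound does not cover this case, because it is false (Proposition~\ref{prop:kl}). A better splitting criterion cannot restore optimality either. Two scenarios with different Bayes-optimal thresholds can produce exactly the same observations.

\sssec{Our approach}. The defender does not have to find the optimal threshold in order to match its error. The threshold is uncertain where a passage is almost equally likely to be benign or adversarial. There, similarity is little better than a coin toss, and a test on stance does better. We use stance throughout this uncertain band and similarity elsewhere. We then determine exactly when the band is narrow enough for this to work, and show that no defense works otherwise.

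\sssec{Contributions}. We prove the following.
\begin{itemize}[leftmargin=*]
\item We replace the separation hypothesis of~\cite[Thm.~1]{WS} by a necessary and sufficient condition (Theorem~\ref{thm:main}).
\item We give a sample version of the filter whose excess error is of order $1/n$ under overlap (Theorem~\ref{thm:finite}).
\item We give a lower bound that matches in the sample size, the stance gap, the confidence level and the optimal error (Theorem~\ref{thm:lower}).
\item We show that an arbitrarily small overlap can drive the error of the KL split to nearly $1/2$ (Proposition~\ref{prop:kl}).
\end{itemize}

\section{Background and Related Work}

\subsection{Primer on BiasDef}
For a threshold $t$, let $q_L(\cdot;t)$ and $q_R(\cdot;t)$ be the stance distributions of passages with $x<t$ and $x\ge t$. BiasDef takes a maximizer $\hat t_{KL}$ of
$\mathcal L(t)=\mathrm{KL}(q_L(\cdot;t)\|q_R(\cdot;t))$
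and drops everything to its right. As in~\cite{WS}, $\FDR$ denotes the adversarial share of kept passages and $\FOM$ the benign share of dropped ones. The later certified defense RAGSentinel~\cite{Sentinel} works in a different representation, but it too assumes that poisoned and benign passages are separated.

\subsection{Change-Point Estimation}
Under separation, sorting by similarity gives a sequence of stances with one change in distribution. Nonparametric estimators locate it at rate $1/n$~\cite{Dumbgen}. For a Kolmogorov distance $\kappa$, the minimax rate is $1/(n\kappa^2)$ up to logarithms~\cite{Padilla}; see~\cite{Hore} for recent oracle rates. Improving $n^{-2/5}$ to $1/n$ in the separated case is therefore not new. Under overlap, the stance distribution drifts with $x$, and there need be no change point to locate.

\subsection{Mixtures and Label Noise}
A two-class mixture with two conditionally independent coordinates is not identifiable in general~\cite{HallZhou}. Blum and Mitchell~\cite{BM} observed that one coordinate supplies noisy labels for the other, an idea we use throughout.

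The closest work is that of Blanchard et al.~\cite{Blanchard}. They learn the Bayes rule under unknown label noise, and in co-training, when the classes are \emph{mutually irreducible}. In our notation this means $\omega=0$. One then thresholds the noisy posterior at the midpoint of its range~\cite{Menon}, and minimax rates are known under smoothness and tail conditions~\cite{RK}. Without an identifying assumption, the Bayes rule cannot be learned in general~\cite{Bakshi}. We widen the midpoint of~\cite{Menon} into a band and obtain zero excess error in the non-identifiable regime $\omega>0$. This is possible because our filter also sees the second coordinate of the passage it classifies.

\subsection{Abstention and Label Correction}
A three-way decision with an uncertain middle region goes back to Chow~\cite{Chow}, and it can be learned from two cost-sensitive classifiers~\cite{Charo}. Overruling a noisy label only when a fitted posterior is confident is also an established technique~\cite{Zheng}.

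Bousquet and Zhivotovskiy~\cite{BZ} showed that abstaining at cost $1/2-p$ gives excess error $\tilde O(1/(np))$ without margin conditions. The same mechanism drives our fast rate. Their learner has clean labels and a known abstention cost. Ours has no labels, and the cost of consulting stance varies with $x$ and is not identifiable.

\section{Threat Model and Defense Goals}

\subsection{Threat Model}
We use the mixture model of~\cite[Sec.~VI-B]{WS}. A passage has a hidden class $Z$, equal to $1$ (benign) or $2$ (adversarial) with probabilities $w_1,w_2>0$. Given $Z=i$, its similarity $X\in[0,1]$ and stance $Y\in[-1,1]$ are independent, with densities $f_i$ and $p_i$. Write $P_i$ for the law with density $p_i$, $\mu$ for the law of $X$, and
\[
\eta(x)=\Pr(Z=2\mid X=x).
\]
We assume $P_1\ne P_2$. In place of separation, we ask only that $\E[X\mid Z=2]>\E[X\mid Z=1]$, which tells the defender which class is the adversarial one. A model is \emph{monotone} if $\eta$ is nondecreasing. Our upper bounds do not need monotonicity, and our lower bounds hold despite it.

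\subsection{Quantifying Stance Gap and Overlap}
\begin{definition}[Stance Gap and Impurity]
The stance gap and the impurity of a model are
\begin{align*}
\kappa&=\sup\nolimits_S\,[P_2(S)-P_1(S)],\\
\omega&=\essinf\eta+\essinf(1-\eta),
\end{align*}
where essential extrema are taken under $\mu$.
\end{definition}

Separation implies $\omega=0$. In general, $\omega\le\FDR(t)+\FOM(t)$ for every threshold $t$, since these two rates are averages of $\eta$ and $1-\eta$. For equal priors, $\omega$ is also at most the overlap $\rho=\int\min(f_1,f_2)$ used in~\cite{WS}, because $1-\rho=2\E|\eta-\E\eta|\le1-\omega$.

\subsection{Objective of the Defender}
A \emph{filter} $\phi(x,y)\in[0,1]$ gives the probability of dropping a passage. Its error $R(\phi)$ is the probability that it misclassifies a fresh passage. We write $R(t)$ for the filter $\one\{x\ge t\}$. A \emph{defense} builds a filter without seeing $Z$. A population defense is given the law of $(X,Y)$, as in~\cite[Thm.~1]{WS}, and a sample defense is given i.i.d.\ draws from it. Our benchmarks are
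\[
R_X=\E\min(\eta,1-\eta),\qquad R_T=\min_tR(t).
\]
The first is the Bayes error given similarity. The second is the error of the Bayes-optimal hard threshold. We have $R_X\le R_T$, with equality in monotone models.

\begin{definition}[Bayes Matching]
A population defense is \emph{Bayes-matching} on a class of models if its filter satisfies $R(\phi)\le R_X$ in every model of the class.
\end{definition}

\begin{remark}[Relation to FDR and FOR]\label{rem:fdr}
Let $e_i$ be the probability that a passage has class $i$ and is misclassified. Then
\[
\FDR=\frac{e_2}{w_1-e_1+e_2}\le\frac{e_1+e_2}{w_1+e_2}\le\frac{R}{w_1},
\]
and likewise $\FOM\le R/w_2$. Since $R_X\le\rho$, Bayes matching gives $\FDR\le\rho/w_1$ and $\FOM\le\rho/w_2$. Under separation both vanish, which is the guarantee of~\cite[Thm.~1]{WS}.
\end{remark}

\section{Attacks That Exploit Overlap}\label{sec:attacks}

All our hard instances are \emph{three-cell models}, denoted $\mathsf M(\eta_1,\eta_2,\eta_3;a,b)$. In such a model $X$ is uniform on $[0,1]$, and $\eta$ takes the values $\eta_1\le\eta_2\le\eta_3$ on three consecutive intervals. The stance densities are constant on $S_0=[0,1]$ and on $[-1,0)$, with $P_1(S_0)=a<b=P_2(S_0)$. Thus $\kappa=b-a$ and $\omega=\eta_1+1-\eta_3$.

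\sssec{Luring the KL split}. A thin, purely adversarial layer at the top of the ranking can attract the KL split, so that most of the attack passes underneath.

\begin{proposition}[Failure of KL Maximization]\label{prop:kl}
For every $\varepsilon\in(0,0.1]$, there is a monotone model with $\omega=0$, $\kappa\ge1-\varepsilon$, $\rho\le\varepsilon$ and $R_T\le\varepsilon$ in which every maximizer of $\mathcal L$ has error and $\FDR$ at least $1/2-3\varepsilon$. In this model, the upper bound on $\FDR$ stated in~\cite[Thm.~3]{WS} is at most $\varepsilon$.
\end{proposition}

\sssec{Hiding behind a twin}. The second obstacle is the usual non-identifiability of mixtures~\cite{HallZhou,Blanchard}. For $b=a+\kappa\le1$, $a\ge\omega\kappa$ and $0\le\theta\le1-\omega$, define
\begin{equation}\label{eq:twins}
\begin{aligned}
\mathsf M_-&=\mathsf M(0,\theta,1-\omega;\ a,b),\\
\mathsf M_+&=\mathsf M(\omega,\theta+\omega,1;\ a-\omega\kappa,b-\omega\kappa)
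\end{aligned}
\end{equation}
on the same cells. Both have stance gap $\kappa$ and impurity $\omega$. They share $\Pr(Y\in S_0\mid X)$, and hence the law of $(X,Y)$. If $\theta<1/2<\theta+\omega$, their optimal thresholds lie at opposite ends of the middle cell.

\section{\name: A Defense That Tolerates Overlap}

\subsection{Algorithmic Design}
\name\ first chooses a set $S$ of suspicious stances. By conditional independence, the observable signed measure $A\mapsto\mathrm{Cov}(X,\one\{Y\in A\})$ equals
\[
w_1w_2\bigl(\E[X\mid Z=2]-\E[X\mid Z=1]\bigr)(P_2-P_1).
\]
Let $S$ be the set where its density is positive. Then $P_2(S)-P_1(S)=\kappa$.

Next let $q(x)=\Pr(Y\in S\mid X=x)$. Given cutoffs $c_-\le c_+$, the filter keeps a passage if $q(x)<c_-$ and drops it if $q(x)>c_+$. In the band between, it drops the passage exactly when $y\in S$.

To set the cutoffs, let $q_0=\essinf q$, $q_1=\esssup q$, $k=q_1-q_0$ and $\kappa_*=3-\sqrt5\approx0.764$. We use one of three bands.
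\begin{itemize}[leftmargin=*]
\item \textbf{Band A} (default): $c_\pm=(q_0+q_1\pm g(k))/2$, where
\[
g(k)=\bigl(1-\sqrt{1-\min(k,3/4)}\bigr)^2.
\]
\item \textbf{Band B}, with a parameter $\omega_1\in[0,1/2]$: the same formula, with $g(k)=k\omega_1/(1-\omega_1)$.
\item \textbf{Band C}: $c_-=\kappa_*/2$ and $c_+=1-\kappa_*/2$.
\end{itemize}

Algorithm~\ref{alg} is the sample version. It searches for $S$ in a class $\mathcal S$ that is closed under complements. When $\mathcal S$ consists of half-lines, it needs only sorting and prefix sums, and runs in $O(n\log n)$ time.

\begin{algorithm}[h]
\caption{\name\ on a Sample}\label{alg}
\KwData{Two batches of $n$ pairs $(x_i,y_i)$; class $\mathcal S$; tail fraction $\tau\in(0,1/2]$}
\KwResult{A filter $\hat\phi$}
In batch 1, let $\hat Q_0$ and $\hat Q_1$ be the empirical stance laws of the $\lceil\tau n\rceil$ least and most similar passages\;
Choose $\hat S\in\mathcal S$ maximizing $\hat Q_1(S)-\hat Q_0(S)$\;
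Compute cutoffs $\hat c_\pm$ with $\hat Q_0(\hat S),\hat Q_1(\hat S)$ in place of $q_0,q_1$\;
In batch 2, let $\hat t_\pm$ be the smallest $t\in\{x_1,\dots,x_n,1\}$ minimizing $\sum_{i:\,x_i\ge t}(\hat c_\pm-\one\{y_i\in\hat S\})$\;
\Return the filter that drops $(x,y)$ if $x\ge\hat t_+$, or if $x\ge\hat t_-$ and $y\in\hat S$.
\end{algorithm}

\subsection{Theoretical Performance Guarantee}
\textbf{Theorem~\ref{thm:main}} settles when Bayes matching is possible. \textbf{Theorem~\ref{thm:finite}} bounds the cost of working from a sample, and \textbf{Theorem~\ref{thm:lower}} shows that this cost is unavoidable. All proofs are in the Appendix.

\begin{theorem}[Sharp Condition for Bayes Matching]\label{thm:main}
For $\omega_0\in[0,1]$ and $\kappa_0\in(0,1]$, let $\mathcal M$ be the class of models with $\omega\le\omega_0$ and $\kappa\ge\kappa_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
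\item A Bayes-matching defense on $\mathcal M$ exists if and only if
\begin{equation}\label{eq:region}
\omega_0\le\frac{\kappa_0}{4-2\kappa_0}\quad\text{or}\quad\kappa_0\ge3-\sqrt5.
\end{equation}
Band B with $\omega_1=\omega_0$ works in the first case, and Band C in the second. If \eqref{eq:region} fails, there are $c_0>0$ and two monotone models in $\mathcal M$ with the same law of $(X,Y)$ such that every filter has $R(\phi)\ge R_T+c_0$ in one of them.
\item Band A, which has no parameters, is Bayes-matching on all models with $\omega\le\kappa/4$. No defense has this property with a constant larger than $1/4$.
\item If $\omega_0>0$ and $\kappa_0<1$, then no defense whose filters depend on $x$ alone is Bayes-matching on $\mathcal M$. Moreover, no defense attains the Bayes error given $(X,Y)$ throughout $\mathcal M$.
\end{enumerate}
\end{theorem}

Part (c) shows that the filter must use stance, and that the benchmark cannot be raised to the joint Bayes error.

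\sssec{Setup for finite samples}. Let $\mathcal S$ be pointwise measurable with VC dimension $v$. In the next two theorems, the supremum defining $\kappa$ is taken over $\mathcal S$. For half-lines, $v=2$ and $\kappa$ is the Kolmogorov distance. It is positive whenever $P_1\ne P_2$, and it equals the total variation distance if $p_2-p_1$ changes sign once.

With $x_\tau$ a $\tau$-quantile of $\mu$, the impurity at resolution $\tau$ is
\[
\omega_\tau=\FDR(x_\tau)+\FOM(x_{1-\tau}).
\]
In monotone models, $\omega_\tau\downarrow\omega$ as $\tau\downarrow0$. Under separation, $\omega_\tau=0$ for $\tau\le\min(w_1,w_2)$. For $\delta\in(0,1/2]$, put
\[
L=\log\frac1\delta,\qquad\lambda=\frac{L}{n\kappa^2},\qquad\zeta=\sqrt{\frac{v+L}{n\tau}},
\]
and let $\mathcal E(\phi)=R(\phi)-R_T$ be the excess error.

\begin{theorem}[Fast Rate under Overlap]\label{thm:finite}
There are absolute constants $c_0,C>0$ such that each bound below holds for Algorithm~\ref{alg} with probability at least $1-\delta$.
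\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\omega_\tau\le(1-\varepsilon)\kappa/4$ and $\zeta\le c_0\varepsilon\kappa^2$ for some $\varepsilon\in(0,1]$, then Band A gives
\[
\mathcal E(\hat\phi)\le C\min\Bigl\{\lambda+\sqrt{R_T\lambda},\ \frac{L}{\varepsilon n\kappa^3}\Bigr\}.
\]
\item If $\omega_\tau\le\kappa/4$ and $\zeta\le c_0\kappa$, then Band A gives
\[
\mathcal E(\hat\phi)\le C\bigl(\lambda+\sqrt{R_T\lambda}+R_T\zeta/\kappa\bigr).
\]
\item Suppose $\omega_\tau\le\omega_0<1$, $\kappa\ge\kappa_0$, and one of the inequalities in \eqref{eq:region} holds strictly. Then Band B or C gives $\mathcal E(\hat\phi)\le C'L/n$ whenever $\zeta\le c'$. The band and the constants $c',C'>0$ depend only on $(\omega_0,\kappa_0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Let $\mathcal S$ be the half-lines, and let $\kappa,\tau\in(0,1/4]$, $\delta\le1/20$, $\lambda\le1$ and $r\in[0,1/2]$. Consider monotone models with stance gap $\kappa$, $\omega_\tau=0$ and $R_T\le r$. For any defense that uses $2n$ passages, each bound below holds with probability greater than $\delta$ in some such model.
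\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Even if the defense knows $p_1$ and $p_2$,
\[
\mathcal E(\hat\phi)\ge\frac1{128}\min\Bigl\{\lambda+\sqrt{r\lambda},\ \frac{L}{n\kappa^3}\Bigr\}.
\]
\item If its filters depend on $x$ alone, $\mathcal E(\hat\phi)\ge(\lambda+\sqrt{r\lambda})/64$.
\item If $r=1/2$ and $n\tau\kappa^4\le L/160$, then $\mathcal E(\hat\phi)\ge\kappa/4$.
\end{enumerate}
\end{theorem}

\sssec{Summary}. The guarantee of~\cite[Thm.~1]{WS} extends from separated models to the region \eqref{eq:region}, and to no other pair $(\omega_0,\kappa_0)$. For example, with equal priors and $\kappa\ge1/2$, every overlap $\rho\le1/6$ is tolerated. Once $\kappa\ge3-\sqrt5$, the overlap is unrestricted.

For fixed $\varepsilon$, Theorems~\ref{thm:finite}(a) and~\ref{thm:lower}(a) agree up to a constant factor. For half-lines, the upper bound requires $n\gtrsim L/(\tau\kappa^4)$. Theorem~\ref{thm:lower}(c) shows that a sample of this order is needed just to bring the excess error below $\kappa/4$. Under separation, $n\gtrsim L/(\tau\kappa^2)$ suffices: Theorem~\ref{thm:finite}(b) and Remark~\ref{rem:fdr} give $\FDR\le C\lambda/w_1$ and $\FOM\le C\lambda/w_2$. The same algorithm thus retains the change-point rate in the setting of~\cite{WS}.

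\section{Discussion and Future Work}

\sssec{Attackers who couple stance and similarity}. Like~\cite{WS}, we assume that stance and similarity are independent within each class. The analysis of Band C is pointwise in $x$, so it can dispense with this assumption if $S$ is known in advance. It suffices that, at almost every $x$, adversarial passages fall in $S$ with probability at least $3-\sqrt5$ higher than benign ones. General dependence remains open.

\sssec{Limits of the finite-sample results}. We do not prove the $1/n$ rate on the boundary of \eqref{eq:region}, or optimality in $\varepsilon$ and $v$. The constants are not optimized, and we make no claim for the pools of 20 candidates used in the experiments of~\cite{WS}. The model also presumes that an attack is present. An empirical study and a preliminary test for attack are natural next steps.

\section{Conclusion}
Overlap in similarity can hide the optimal threshold from any defender who lacks labels. Its error can still be matched by consulting stance in a band around it. We have found the exact range of overlap and stance gap in which this can be guaranteed, and the minimax rate at which the default band can be learned.

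\section*{Ethics Considerations}
This work is mathematical and uses no data, human subjects or deployed systems. The weakness in Proposition~\ref{prop:kl} concerns a research prototype and is presented together with a remedy.

\begin{thebibliography}{18}
\bibitem{WS} H. Wu and P. Saxena, ``Epistemic bias injection: Manipulating LLM opinion via selective context retrieval,'' arXiv:2512.00804.
\bibitem{Sentinel} Y. Quan, A. Gao, Y. Xia, M. Fang, and Z. Liu, ``RAGSentinel: Certifiable geometric consensus for robust retrieval-augmented generation,'' arXiv:2608.23965.
\bibitem{Dumbgen} L. D\"umbgen, ``The asymptotic behavior of some nonparametric change-point estimators,'' \emph{Ann. Statist.}, vol.~19, 1991.
\bibitem{Padilla} O. H. Madrid Padilla, Y. Yu, D. Wang, and A. Rinaldo, ``Optimal nonparametric change point detection and localization,'' arXiv:1905.10019.
\bibitem{Hore} R. Hore and A. Ramdas, ``Changepoint localization via nested exchangeability tests: From point estimates to confidence intervals,'' arXiv:2611.07399.
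\bibitem{HallZhou} P. Hall and X.-H. Zhou, ``Nonparametric estimation of component distributions in a multivariate mixture,'' \emph{Ann. Statist.}, vol.~31, 2003.
\bibitem{BM} A. Blum and T. Mitchell, ``Combining labeled and unlabeled data with co-training,'' in \emph{COLT}, 1998.
\bibitem{Blanchard} G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott, ``Classification with asymmetric label noise: Consistency and maximal denoising,'' \emph{Electron. J. Statist.}, vol.~10, 2016.
\bibitem{Menon} A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson, ``Learning from corrupted binary labels via class-probability estimation,'' in \emph{ICML}, 2015.
\bibitem{RK} H. W. J. Reeve and A. Kab\'an, ``Classification with unknown class-conditional label noise on non-compact feature spaces,'' in \emph{COLT}, 2019.
\bibitem{Bakshi} S. Bakshi and S. Maity, ``Bayes classifier cannot be learned from noisy responses with unknown noise rates,'' arXiv:2304.06574.
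\bibitem{Chow} C. K. Chow, ``On optimum recognition error and reject tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.
\bibitem{Charo} N. Charoenphakdee, Z. Cui, Y. Zhang, and M. Sugiyama, ``Classification with rejection based on cost-sensitive classification,'' in \emph{ICML}, 2021.
\bibitem{Zheng} S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen, ``Error-bounded correction of noisy labels,'' in \emph{ICML}, 2020.
\bibitem{BZ} O. Bousquet and N. Zhivotovskiy, ``Fast classification rates without standard margin assumptions,'' arXiv:1910.12756.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
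\end{thebibliography}

\appendices
\section{Two Lemmas on Bands}

Fix any set $S$ with $a=P_1(S)<b=P_2(S)$. Put $d=b-a$ and $m=(a+b)/2$. Then $q=a+d\eta$ and $d/2\le m\le1-d/2$. Define
\[
\ell=m-\frac{d^2}{4m},\qquad u=m+\frac{d^2}{4(1-m)}.
\]
Note that $m\ell+(1-m)u=m$. The \emph{slack} of cutoffs $c_-\le c_+$ is
\[
\sigma=\min\{c_--\ell,\ m-c_-,\ c_+-m,\ u-c_+\}.
\]

\begin{lemma}\label{lem:safe}
If $\sigma\ge0$, then the band filter has conditional error at most $\min(\eta(x),1-\eta(x))$ at almost every $x$.
\end{lemma}
\begin{proof}
Given $X=x$, keeping errs with probability $\eta$ and dropping with probability $1-\eta$. Dropping exactly when $y\in S$ errs with probability $T=(1-\eta)a+\eta(1-b)$. Substituting $\eta=(q-a)/d$ gives
\begin{equation}\label{eq:ident}
\begin{aligned}
T-\eta&=2m(\ell-q)/d,\\
(1-\eta)-T&=2(1-m)(u-q)/d,\\
1-2\eta&=2(m-q)/d.
\end{aligned}
\end{equation}
If $q<c_-\le m$, then $\eta<1/2$ and the filter keeps. If $q>c_+\ge m$, then $\eta>1/2$ and it drops. Otherwise $\ell\le q\le u$, so $T\le\min(\eta,1-\eta)$.
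\end{proof}

\begin{lemma}\label{lem:slack}
Compute the cutoffs from any numbers $a\le q_0\le q_1\le b$, and let $j=d-(q_1-q_0)$.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Band A has $\sigma\ge-(j-d^2/4)_+$. If $j\le(1-\varepsilon)d^2/4$ with $\varepsilon\in[0,1]$, then $\sigma\ge\varepsilon d^2/16$. If $j\le d/4$, then $|c_\pm-m|\le d/4$.
\item If $j/d\le\omega_1$, Band B has
\[
\sigma\ge d\min\Bigl\{\frac{\omega_1-j/d}{2},\ \frac{d}{4-2d}-\omega_1\Bigr\}.
\]
\item If $d\ge\kappa_*$, Band C has $\sigma\ge(d-\kappa_*)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The midpoint $(q_0+q_1)/2$ is within $j/2$ of $m$. Both $m-\ell$ and $u-m$ are at least $d^2/(4-2d)$. Hence Bands A and B satisfy, with $g=g(d-j)$,
\begin{equation}\label{eq:slack}
\sigma\ge\min\Bigl\{\frac{g-j}2,\ \frac{d^2}{4-2d}-\frac{g+j}2\Bigr\}.
\end{equation}

\textbf{(A)} For $k<3/4$ we have $g'(k)=(1-k)^{-1/2}-1$. So $g$ is nondecreasing, $1$-Lipschitz, and $\frac12$-Lipschitz on $[0,\frac12]$. Also $g(k)\le k/3$ and $g(d-d^2/4)=d^2/4$. Let $s=d^2/4-j$.

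If $s<0$, then $d^2/4-|s|\le g\le d^2/4$, and both terms in \eqref{eq:slack} are at least $-|s|$.

If $s\ge\varepsilon d^2/4$, then $d^2/4\le g\le d^2/4+s$, and the first term is at least $s/2$. For $d\ge1/2$, the second term is at least $d^2/3-d^2/4=d^2/12$. For $d\le1/2$ we have $g\le d^2/4+s/2$, so it is at least $s/4$. In both cases $\sigma\ge\varepsilon d^2/16$.

Finally, $|c_\pm-m|\le(j+g)/2\le(d+2j)/6$, which is at most $d/4$ when $j\le d/4$.

\textbf{(B)} Here $g-j=(d\omega_1-j)/(1-\omega_1)$, which lies between $d\omega_1-j$ and $2(d\omega_1-j)$. In particular $g+j\le2d\omega_1$. Now apply \eqref{eq:slack}.

\textbf{(C)} Since $d/2\le m\le1-d/2$, both $m-c_-$ and $c_+-m$ are at least $(d-\kappa_*)/2$. The equation $\kappa_*^2-6\kappa_*+4=0$ says that $\kappa_*^2/(4-2\kappa_*)=1-\kappa_*$. Therefore
\[
\ell\le1-\frac d2-\frac{d^2}{4-2d}\le\kappa_*-\frac d2,
\]
and $c_--\ell\ge(d-\kappa_*)/2$. The bound on $u-c_+$ is symmetric.
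\end{proof}

\section{Proof of Theorems}

\sssec{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Sufficiency.} The population defense has $d=\kappa$. Since $q=a+d\eta$, it also has $j=\kappa\omega$. Lemma~\ref{lem:slack} gives $\sigma\ge0$ in three cases:
\begin{itemize}[leftmargin=*]
\item for Band A, when $\omega\le\kappa/4$;
\item for Band B, when $\omega\le\omega_1=\omega_0\le\kappa_0/(4-2\kappa_0)$, because $\kappa/(4-2\kappa)$ is increasing in $\kappa$ and at most $1/2$;
\item for Band C, when $\kappa\ge\kappa_*$.
\end{itemize}
Integrating Lemma~\ref{lem:safe} over $x$ gives $R(\phi)\le R_X$.

\textbf{Necessity.} Suppose that \eqref{eq:region} fails, and set $\kappa=\kappa_0$. The inequality $\kappa<\kappa_*$ is equivalent to $\kappa/(4-2\kappa)<(1-\kappa)/\kappa$. We can therefore choose $\omega$ with
\[
\frac{\kappa}{4-2\kappa}<\omega<\min\Bigl\{\omega_0,\frac{1-\kappa}\kappa,\frac12\Bigr\}.
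\]
Take $(a,b)=(1-\kappa,1)$, so that $a\ge\omega\kappa$. Since $a/(a+b)=1/2-\kappa/(4-2\kappa)$, there is a $\theta$ with
\begin{equation}\label{eq:theta}
\frac12-\omega<\theta<\frac a{a+b}.
\end{equation}
Form the twins \eqref{eq:twins} with outer cells of mass $\tau$ each. Both lie in $\mathcal M$.

For any filter, let $\pi$ and $\pi'$ be its average dropping probabilities on the middle cell, for $y\in S_0$ and $y\notin S_0$ respectively. Let $\pi_*=\max(\pi,\pi')$. In $\mathsf M_-$, the optimal threshold keeps this cell. The excess error of the filter there, per unit mass, is
\[
\pi\bigl[(1-\theta)a-\theta b\bigr]+\pi'\bigl[(1-\theta)(1-a)-\theta(1-b)\bigr].
\]
Both brackets are positive by \eqref{eq:theta}. If $A$ is the smaller one, the excess is at least $A\pi_*$.

In $\mathsf M_+$, the optimal threshold drops the cell. The filter errs there with probability at least $(\theta+\omega)(1-\pi_*)$. Its excess per unit mass is thus at least $H-\pi_*$, where $H=2(\theta+\omega)-1>0$.

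For every $\pi_*$ we have $\max(A\pi_*,H-\pi_*)\ge AH/(1+A)$. The outer cells contribute at least $-\tau$ in total. So in one of the twins,
\[
R(\phi)-R_T\ge(1-2\tau)\frac{AH}{1+A}-\tau,
\]
which is positive for small $\tau$. This proves (a). For $\beta>1/4$ and small $\kappa_0$, the pair $(\beta\kappa_0,\kappa_0)$ violates \eqref{eq:region}, and every model of its class has $\omega\le\beta\kappa$. This completes (b).

\textbf{Part (c).} Use the twins with $\kappa=\kappa_0$, $(a,b)=(1-\kappa,1)$, $\omega=\min\{\omega_0,(1-\kappa)/\kappa,1/3\}$, $\theta=(1-\omega)/2$ and $\tau=1/4$. If a filter depends only on $x$, its conditional excess error is nonnegative everywhere. On the middle cell, its excesses in the two twins sum to $\omega$. So it is suboptimal in one of them.

Now consider the event that $X$ is in the top cell and $Y\notin S_0$. It has probability $\tau\omega\kappa>0$. On this event, $Z=1$ almost surely in $\mathsf M_-$ and $Z=2$ almost surely in $\mathsf M_+$. No filter is therefore a joint Bayes rule for both.
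\end{proof}

\begin{remark}
The constant $1/4$ does not depend on the outer cells being small. Let $\kappa\le1/4$, $(a,b)=(1-2\kappa,1-\kappa)$ and $\kappa/(4-6\kappa)<\omega\le1/3$. Then \eqref{eq:theta} can again be met. In both twins $1/2\le p_2/p_1\le2$, and $\eta\notin(1/3,2/3)$ on the outer cells, so no filter gains there. The lower bound is then positive for every $\tau<1/2$.
\end{remark}

\sssec{Proof of Theorem~\ref{thm:finite}}

We use one standard bound. Let $\mathcal F$ be a pointwise measurable VC-subgraph class of dimension $V\ge1$, with an envelope $F\le1$ that satisfies $\E F^2\le s$. For $N$ i.i.d.\ points and $\beta>0$, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:emp}
\sup_{f\in\mathcal F}|\E_Nf-\E f|\le C\Bigl(\sqrt{\frac{s(V+\beta)}N}+\frac\beta N\Bigr).
\end{equation}
Here $\E_N$ is the empirical mean. This combines the expectation bound of~\cite[Thms.~2.6.7 and 2.14.1]{VW} with Bousquet's inequality~\cite[Thm.~12.5]{BLM}. Below, $C$ denotes absolute constants that may change from line to line.

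\begin{proof}
\textbf{Step 1: The first batch.} Let $Q_0$ and $Q_1$ be the laws of $Y$ given $X<x_\tau$ and given $X\ge x_{1-\tau}$. In all three parts, $\zeta$ is at most a small constant. We claim that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:batch1}
\sup_{S\in\mathcal S}|\hat Q_i(S)-Q_i(S)|\le\zeta'\qquad(i=0,1),
\end{equation}
where $\zeta'=C_1\zeta$ and $C_1$ is absolute.

Let $N$ count the points below $x_\tau$. By Chernoff's bound, $|N-n\tau|\le C\sqrt{n\tau L}\le n\tau/2$, except with probability $\delta/8$. Given $N$, the stances of these points are i.i.d.\ from $Q_0$. By \eqref{eq:emp}, their empirical law is within $C\zeta$ of $Q_0$ on $\mathcal S$, except with probability $\delta/8$. These points and the lowest $\lceil\tau n\rceil$ points form nested sets. The two empirical laws thus differ by at most $|N-\lceil\tau n\rceil|/\lceil\tau n\rceil\le C\zeta$. The upper tail is treated in the same way, which proves \eqref{eq:batch1}.

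Condition on a first batch that satisfies \eqref{eq:batch1}, and define $a,b,d,m,\ell,u,q$ from $\hat S$. We have
\begin{align*}
Q_0&=P_1+\FDR(x_\tau)(P_2-P_1),\\
Q_1&=P_2-\FOM(x_{1-\tau})(P_2-P_1).
\end{align*}
So $Q_1-Q_0=(1-\omega_\tau)(P_2-P_1)$, and the choice of $\hat S$ gives
\begin{equation}\label{eq:d}
\kappa\ge d\ge\kappa-\frac{4\zeta'}{1-\omega_\tau}>0.
\end{equation}
Lemma~\ref{lem:slack} applies to $q_i=Q_i(\hat S)$, with $j=d\omega_\tau$. Since $g$ is $1$-Lipschitz, $\hat c_\pm$ are within $2\zeta'$ of the cutoffs in that lemma. Since $0\le g(k)\le k$, we have $0\le\hat c_-\le\hat c_+\le1$. From now on, $\sigma$ denotes the slack of $\hat c_\pm$.

\textbf{Step 2: The second batch.} Define
\[
J_c(t)=\int_{[t,1]}(c-q)\,d\mu.
\]
Let $\hat J_c(t)$ be the empirical mean of $(c-\one\{y\in\hat S\})\one\{x\ge t\}$, and let $W_c=\hat J_c-J_c$. Fix a minimizer $t^*$ of $R(t)$, and let $\Delta(t)$ be the $\mu$-mass between $t$ and $t^*$. For any fixed $\gamma\in(0,1]$, we claim that with probability at least $1-\delta/2$,
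\begin{equation}\label{eq:offset}
|W_c(t)-W_c(t^*)|\le\gamma\Delta(t)+z,\qquad z=\frac{C_2L}{n\gamma},
\end{equation}
for all $t$ and both $c=\hat c_\pm$, with $C_2$ absolute.

For $i\ge0$, let $s_i=2^iL/(n\gamma^2)$. Consider the functions
\[
(c-\one\{y\in\hat S\})(\one\{x\ge t\}-\one\{x\ge t^*\}),\qquad\Delta(t)\le s_i.
\]
They have bounded VC-subgraph dimension and an envelope with second moment at most $2s_i$. By \eqref{eq:emp} with $\beta=L+i+3$, their deviations are at most
\[
C\gamma s_0\bigl(\sqrt{2^i(1+i)}+1+i\bigr)\le\gamma s_0(2^{i-1}+C).
\]
The failure probabilities sum to less than $\delta/2$. For given $t$, the least $i$ with $\Delta(t)\le s_i$ satisfies $2^{i-1}s_0\le\Delta(t)+s_0$. This proves \eqref{eq:offset}.

Almost surely, $\hat t_\pm$ minimizes $\hat J_{\hat c_\pm}$ over $[0,1]$. Hence, for all $t$,
\begin{equation}\label{eq:erm}
J_{\hat c_\pm}(\hat t_\pm)-J_{\hat c_\pm}(t)\le2z+\gamma\Delta(\hat t_\pm)+\gamma\Delta(t).
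\end{equation}
Moreover $\hat t_-\le\hat t_+$. Indeed, $\hat J_{\hat c_+}-\hat J_{\hat c_-}$ is nonincreasing, so $\hat t_+<\hat t_-$ would make $\hat t_+$ a smaller minimizer of $\hat J_{\hat c_-}$.

\textbf{Step 3: The slack absorbs the noise.} Keeping every passage has error $w_2$. Integrating \eqref{eq:ident} therefore gives
\begin{align*}
R(\hat\phi)&=w_2+\tfrac2d\bigl[mJ_\ell(\hat t_-)+(1-m)J_u(\hat t_+)\bigr],\\
R(t)&=w_2+\tfrac2dJ_m(t).
\end{align*}
Also $J_m=mJ_\ell+(1-m)J_u$, and $J_c(t)$ is affine in $c$ with slope $\mu[t,1]$.

Let $\bar t$ be the point of $[\hat t_-,\hat t_+]$ nearest to $t^*$. Put $D_0=\Delta(\bar t)$, $D_-=\mu[\hat t_-,\bar t]$ and $D_+=\mu[\bar t,\hat t_+]$, so that $\Delta(\hat t_\pm)=D_0+D_\pm$. Then
\begin{align*}
J_\ell(\hat t_-)-J_\ell(\bar t)&\le2z+2\gamma D_0+(\gamma-\sigma)D_-,\\
J_u(\hat t_+)-J_u(\bar t)&\le2z+2\gamma D_0+(\gamma-\sigma)D_+,\\
J_m(\bar t)-J_m(t^*)&\le2z+(\gamma-\sigma)D_0.
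\end{align*}
The first two lines follow from \eqref{eq:erm} at $t=\bar t$, using $\hat c_--\ell\ge\sigma$ and $u-\hat c_+\ge\sigma$. The third is trivial if $\bar t=t^*$. Otherwise it follows from \eqref{eq:erm} at $t=t^*$, using $m-\hat c_-\ge\sigma$ if $\bar t=\hat t_->t^*$, and $\hat c_+-m\ge\sigma$ if $\bar t=\hat t_+<t^*$.

Adding the three lines with weights $m$, $1-m$ and $1$ yields
\begin{equation}\label{eq:master}
\tfrac d2\,\mathcal E(\hat\phi)\le4z+(3\gamma-\sigma)_+\bigl[\Delta(\hat t_-)+\Delta(\hat t_+)\bigr].
\end{equation}

\textbf{Step 4: Part (c).} If the first inequality in \eqref{eq:region} is strict, use Band B with $\omega_1$ halfway between its two sides. Otherwise use Band C. By Lemma~\ref{lem:slack} and \eqref{eq:d}, for small $c'$ we have $d\ge\kappa_0/2$ and $\sigma\ge\sigma_0$, where $\sigma_0>0$ depends only on $(\omega_0,\kappa_0)$. Take $\gamma=\sigma_0/3$ in \eqref{eq:master}.

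\textbf{Step 5: Part (b).} Here $\omega_\tau\le1/4$. For small $c_0$, we get $d\ge\kappa-6\zeta'\ge\kappa/2$ and $2\zeta'\le d/16$. Also $j\le d/4$ and $j-d^2/4\le d(\kappa-d)/4\le2\zeta'$. Lemma~\ref{lem:slack}(A) now gives
\[
\sigma\ge-4\zeta',\qquad|\hat c_\pm-m|\le5d/16.
\]
Let $\gamma\le\kappa/32$, so that $\gamma\le d/16$. By \eqref{eq:erm} at $t=t^*$,
\[
R(\hat t_\pm)-R_T\le4z/d+\tfrac34\Delta(\hat t_\pm).
\]
Wherever two thresholds disagree, one of them errs. So $\Delta(\hat t_\pm)\le R(\hat t_\pm)+R_T$, and hence $\Delta(\hat t_\pm)\le8R_T+16z/d$. Since $(3\gamma-\sigma)_+\le d$, \eqref{eq:master} becomes
\begin{equation}\label{eq:final}
\mathcal E(\hat\phi)\le\frac C\kappa\Bigl[\frac L{n\gamma}+(3\gamma-\sigma)_+R_T\Bigr].
\end{equation}
Take $\gamma=\min\{\kappa/32,\sqrt{L/(nR_T)}\}$, where the second entry is $\infty$ if $R_T=0$. With $\sigma\ge-4\zeta'$, this proves (b).

\textbf{Step 6: Part (a).} The hypotheses of (b) hold, so \eqref{eq:final} applies. For small $c_0$, \eqref{eq:d} gives $d\ge(1-\varepsilon/2)\kappa$. Since $1-\varepsilon\le(1-\varepsilon/2)^2$, it follows that $j\le(1-\varepsilon/2)d^2/4$. By Lemma~\ref{lem:slack}(A),
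\[
\sigma\ge\varepsilon d^2/32-2\zeta'\ge\varepsilon\kappa^2/256.
\]
In \eqref{eq:final}, the value of $\gamma$ from Step 5 gives $C(\lambda+\sqrt{R_T\lambda})$. The value $\gamma=\varepsilon\kappa^2/768$ gives $CL/(\varepsilon n\kappa^3)$. Both values are nonrandom, so we may use whichever gives the smaller bound.
\end{proof}

\sssec{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use the Bretagnolle--Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$~\cite[Lemma~2.6]{Tsybakov}. Suppose that the excess errors of every filter in two models sum to at least $2B$, and that the KL divergence between the two sample laws is at most $L/2$. Then, in one of the models, $\mathcal E(\hat\phi)\ge B$ with probability at least $\sqrt\delta/4>\delta$.

\textbf{(a)} Consider the two models
\[
\mathsf M\Bigl(0,\frac{1\pm h}2,1;\ \frac{1-\kappa}2,\frac{1+\kappa}2\Bigr)
\]
with a centered middle cell of mass $s=\lambda/(16h^2)$, where
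\[
h=\min\bigl\{1,\max(2\kappa,\sqrt{\lambda/r})\bigr\}
\]
and $h=1$ if $r=0$. Either $h=1$ and $s\le1/16$, or $s\le r/16$. In both cases $\omega_\tau=0$ and $R_T=s(1-h)/2\le r$.

The observed laws differ only on the middle cell, where $\Pr(Y\in S_0\mid X)=(1\pm h\kappa)/2$. The divergence between the samples is
\[
2ns\,h\kappa\log\frac{1+h\kappa}{1-h\kappa}\le8nsh^2\kappa^2=L/2.
\]
At each $x$ in that cell, the two conditional errors of a filter sum to
\[
1-\int\phi(x,y)\,(p_2(y)-p_1(y))\,dy\ge1-\kappa.
\]
Those of the two optimal thresholds sum to $1-h$, and they vanish elsewhere. So the excess errors sum to at least $s(h-\kappa)\ge sh/2$. We may take $B=\lambda/(64h)$, and
\begin{align*}
\lambda/h&=\max\bigl\{\lambda,\min(\lambda/(2\kappa),\sqrt{r\lambda})\bigr\}\\
&\ge\tfrac12\min\bigl\{\lambda+\sqrt{r\lambda},\ \lambda/\kappa\bigr\}.
\end{align*}

\textbf{(b)} Repeat the construction with $h=\min\{1,\sqrt{\lambda/r}\}$. If $\phi$ does not depend on $y$, the integral above vanishes and the excess errors sum to at least $sh$. Take $B=\lambda/(32h)\ge(\lambda+\sqrt{r\lambda})/64$.

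\textbf{(c)} Use outer cells of mass $\tau$ in the models
\[
\mathsf M\Bigl(0,\frac12\pm\kappa,1;\ \frac{1-\kappa}2\mp\kappa^2,\frac{1+\kappa}2\mp\kappa^2\Bigr).
\]
On the middle cell, $\Pr(Y\in S_0\mid X)=1/2$ in both. On the outer cells, the two values of this probability lie in $[5/16,11/16]$ and differ by $2\kappa^2$. Bounding KL by $\chi^2$, the sample divergence is at most $2n\cdot2\tau\cdot5(2\kappa^2)^2\le L/2$.

Define $\pi,\pi'$ as in the proof of Theorem~\ref{thm:main}, and let $\bar\pi=(\pi+\pi')/2$. The error on the middle cell, per unit mass, is
\[
(1-\eta)\bar\pi+\eta(1-\bar\pi)-2\eta(1-\eta)\kappa(\pi-\pi').
\]
Its sum over $\eta=\frac12\pm\kappa$ is at least $1-\kappa$, against $1-2\kappa$ for the optimal thresholds. The excess errors thus sum to at least $(1-2\tau)\kappa\ge\kappa/2$, and we take $B=\kappa/4$.
\end{proof}

\sssec{Proof of Proposition~\ref{prop:kl}}
\begin{proof}
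Take $\mathsf M(0,1-\varepsilon,1;\xi,1-\xi)$ with cell boundaries $1/2$ and $1-\varepsilon$, and with $0<\xi\le\varepsilon/2$. Then $\omega=0$ and $\kappa\ge1-\varepsilon$. The benign mass to the right of $1/2$ is at most $\varepsilon/2$. Hence $(1-\varepsilon)/2\le w_2\le1/2$, $\rho\le\varepsilon$ and $R_T\le\varepsilon/2$.

Here $\mathcal L(t)$ is the divergence between two Bernoulli laws with means $q_L(S_0;t)$ and $q_R(S_0;t)$. For $t\le1-2\varepsilon$, each class has mass at least $\varepsilon^2$ to the right of $t$. So $q_R(S_0;t)\in[\varepsilon^2,1-\varepsilon^2]$ and $\mathcal L(t)\le2\log(1/\varepsilon)$, uniformly in $\xi$. At $t=1-\varepsilon$, we have $q_R(S_0^c;t)=\xi$ and $q_L(S_0^c;t)\ge1/2$. Thus
\[
\mathcal L(1-\varepsilon)\ge\tfrac12\log(1/\xi)-\log2.
\]
The function $\mathcal L$ is continuous on $(0,1)$ and decreasing on $[1-\varepsilon,1)$. For small $\xi$, maximizers therefore exist and all lie in $(1-2\varepsilon,1-\varepsilon]$.

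Such a threshold keeps adversarial mass at least $w_2-2\varepsilon\ge1/2-3\varepsilon$, which bounds both its error and its $\FDR$ from below. The upper bound stated in~\cite[Thm.~3]{WS} is $w_2\rho/(w_1F_1(\hat t_{KL})+w_2\rho)$, where $F_i$ is the distribution function of $f_i$. It is at most $\varepsilon$, because $w_1F_1(\hat t_{KL})\ge1/2$. The step of its proof that fails is the inequality $F_2(\hat t_{KL})\le\rho$.
\end{proof}

\end{document}
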